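# Flow Matching with Neural Networks Learns Totally Positive Distributions from $O(\log d)$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an end-to-end guarantee for flow matching whose sample size is logarithmic in the dimension. The target is any totally positive distribution on $[0,1]^d$ that has bounded covariance, or satisfies a weaker scalar condition that allows critical ferromagnets. We assume no density, parametric form, low intrinsic dimension or Lipschitz bound on the velocity field. Two-layer ReLU networks trained by stochastic gradient descent reach Wasserstein-2 error $\varepsilon\sqrt d$ from $O_\varepsilon(\log d)$ samples in time $O_\varepsilon(d^2\log d)$, and this dependence of the sample size on $d$ is optimal. The proof has two parts. First, total positivity forces the velocity field to be local on a graph that can be read from the covariance matrix. Second, the learned field defines a coupling of noise and data, and retraining on this coupling converts average velocity accuracy into sampling accuracy with no loss in the dimension.

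## 1 Introduction

Flow matching (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023) fits a velocity field to interpolations between noise and data, and generates samples by integrating that field. In applications the dimension $d$ often exceeds the sample size $n$.

General guarantees for trained networks describe a very different regime. He et al. (2026) study a two-layer ReLU network trained by gradient descent and state a Wasserstein bound of order $C(d)(\log n/n)^{1/(2d+4)}$. They observe that it requires bounded dimension, and they trace much of the loss to the passage from average velocity error to control along the flow. They leave this step open, together with independent couplings, stochastic gradient descent (SGD) and lower bounds.

Some structure is necessary, since no method beats $n^{-1/d}$ over all distributions on the cube. The usual choice is low intrinsic dimension, which excludes even product measures. We consider a shape constraint instead, *total positivity*. It holds for every ferromagnetic spin system, with or without hidden variables. It also holds for the classical image priors

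$$p(x)\propto\exp\Big(-\sum_iV_i(x_i)-\sum_{i,j}U_{ij}(x_i-x_j)\Big),\qquad U_{ij}\text{ convex},\quad V_i\text{ arbitrary}.\tag{1}$$

Such distributions can have $d$ degrees of freedom and exponentially many modes. We ask three questions about them.

1. *Can the velocity field be approximated by a network with $O(d)$ weights?*
2. *Can gradient descent find this network from far fewer than $d$ samples?*
3. *Can its average error be turned into a sampling guarantee that does not deteriorate with $d$?*

**Contributions.** We answer all three questions affirmatively.

1. We prove a locality theorem. Up to a small average error, each coordinate of the velocity field depends on a bounded number of inputs, namely those most correlated with it.
2. We show that SGD on the flow matching loss, with the independent coupling and both layers trained, learns the velocity field from $O(\log d)$ samples.
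3. We use this field to attach an approximately Gaussian source to each data point, and train a source-conditioned network on the resulting pairs. It generates samples with Wasserstein-2 error $\varepsilon\sqrt d$. To our knowledge, no estimator of any kind was previously known to learn this class from polynomially many samples.
4. We prove a matching $\Omega(\log d)$ lower bound. We also give a Kullback–Leibler guarantee for the usual stochastic sampler when correlations decay quickly, and show that total positivity alone makes the sample complexity quasi-polynomial.

**Organization.** Section 2 discusses earlier work. Section 3 gives the algorithms, assumptions and theorems. Section 4 gives examples and Section 5 discusses limitations. The appendices contain all proofs.

## 2 Related Works

**Theoretical works on flow matching.** Fukumizu et al. (2025) obtain almost minimax rates in fixed dimension, and Chakraborty et al. (2026) obtain rates governed by an intrinsic dimension. Neither analyzes training. Anand et al. (2026) prove the worst-case rate $O_d(n^{-1/d})$ for deep networks trained by gradient descent. These rates require exponentially many samples when the intrinsic dimension is of order $d$.

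Gaur et al. (2026) analyze SGD in terms of an approximation error and a flow-stability factor. The standard stability bound is exponential in the Lipschitz constant of the learned field (Benton et al., 2024), and small velocity error alone does not ensure Wasserstein convergence (Zhou, 2026).

**Learning structured distributions in high dimension.** Gatmiry et al. (2024) learn Gaussian mixtures by diffusion in quasi-polynomial time. Mei and Wu (2023) and Gottwald et al. (2025) study empirical risk minimizers for graphical models, under variational inference and log-concavity hypotheses respectively. Kamb and Ganguli (2025) use locality to explain the outputs of convolutional diffusion models. Lukoianov et al. (2025) give evidence that this locality comes from pixel correlations, and Theorem 3.1 proves such a statement for totally positive data.

Fully observed sparse graphical models can be learned from $O(\log d)$ samples (Bresler, 2015), as can sparse ferromagnetic restricted Boltzmann machines (Bresler et al., 2019). Those results are parametric. Moreover, parameters do not by themselves provide a sampler, since ferromagnetic Ising models with arbitrary fields are #BIS-hard (Goldberg and Jerrum, 2007). Estimation under total positivity has been studied for Gaussians (Wang et al., 2020) and, nonparametrically, in dimension two (Hütter et al., 2020).

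**Techniques.** We use the innovation representation of filtering theory, in the form known as stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Nam et al. (2022) used it to write Ising models on trees as functions of independent noise. El Alaoui et al. (2023) combined it with the FKG inequality to control averaged correlations in the random field Ising model.

Our locality proof adapts the argument of Friedgut (1998). Related influence inequalities are due to Graham and Grimmett (2006) for monotonic measures and to Keller et al. (2012) in Gaussian space. Retraining on a learned coupling is the idea behind reflow (Liu et al., 2023), and Wu and De la Torre (2023) encode real data by the noise of a diffusion sampler. Our optimization lemma is a standard lazy-training argument in the style of Barron (1993) and Cao and Gu (2019).

## 3 Major Results

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\|\cdot\|_\infty$ for the supremum norm of a path. For $S\subset[d]$, $x_S$ denotes the coordinates, or rows, indexed by $S$. The Wasserstein-2 distance is $\mathcal W_2$. We assume $d\ge2$. Time counts arithmetic operations and random draws. Constants $C$ may change from line to line and never depend on $d$.

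### 3.1 Preliminaries, Definitions, and Assumptions

#### 3.1.1 Problem Setup

We observe independent samples from a distribution $P$ on $[0,1]^d$. We write $X\sim P$ and $\Sigma=\operatorname{Cov}(X)$.

**Flow Matching.** Let $x_0\sim N(0,I_d)$ and $x_1\sim P$ be independent, and let $x_\tau=(1-\tau)x_0+\tau x_1$. The target field is $v^*(x,\tau)=\mathbb E[x_1-x_0\mid x_\tau=x]$. We parametrize $v=(f-x)/(1-\tau)$ and use the time-weighted loss

$$\tfrac12(1-\tau)^2\,|v(x_\tau,\tau)-(x_1-x_0)|^2=\tfrac12|f(x_\tau,\tau)-x_1|^2.\tag{2}$$

It is convenient to change time. For an independent Brownian motion $W$, put

$$Y(t)=tX+W(t),\qquad \mu(t)=\mathbb E[X\mid Y(t)],\qquad B(t)=Y(t)-\int_0^t\mu(s)\,ds.$$

With $\tau=\sqrt t/(1+\sqrt t)$, the pair $(X,\tau Y(t)/t)$ has the law of $(x_1,x_\tau)$. Thus the minimizer of (2) corresponds to $\mu(t)$. The *innovation* $B$ is a standard Brownian motion (Lemma B.1). For a horizon $T\ge1$ we use the grid $t_l=lT/L$, $l\in[L]$, and the corresponding times $\tau_l$.

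**Networks.** A *block* with input dimension $p$, radius $R$ and width $m$ is

$$u\mapsto\frac1{\sqrt m}\sum_{r=1}^ma_r\,\sigma\big(w_r^\top(\operatorname{clip}_Ru,1)\big),$$

where $\sigma$ is the ReLU and $\operatorname{clip}_R$ is the projection onto $[-R,R]^p$. We initialize $a_r=0$. The first $p$ entries of each $w_r$ form a uniform unit vector, and the last is uniform on $[-2R\sqrt p,2R\sqrt p]$, all independently.

A *network with masks* $S_1,\dots,S_d\subset[d]$ has one block per output. Block $i$ reads only the coordinates in $S_i$, padded with zeros, and the time if there is one. This is a sparsely connected two-layer ReLU network.

*Training* means running SGD on both layers with a constant step size and a fresh example at each step. It returns a uniformly chosen iterate, with outputs clipped to $[0,1]$.

**Masks.** Given a symmetric estimate $\widehat\Sigma$, let $\mathrm{top}_N(i)$ consist of the $N$ indices $j$ with the largest $|\widehat\Sigma_{ij}|$, or all of $[d]$ if $N\ge d$. Define

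$$S_i^N=\{j:\ j\in\mathrm{top}_N(i)\text{ and }i\in\mathrm{top}_N(j)\}.$$

Each mask has at most $N$ elements, and each coordinate belongs to at most $N$ masks.

> **Algorithm 1: Velocity learning**
>
> 1. Compute the sample covariance $\widehat\Sigma$ from a first batch of data.
> 2. Train a network $f$ with masks $S_i^{N_1}$ on the loss (2), with $\tau$ uniform on $\{\tau_1,\dots,\tau_L\}$.
> 3. Return $\widehat f$ and $\widehat v=(\widehat f-x)/(1-\tau)$.

> **Algorithm 2: Coupling, retraining and sampling** ($q$ divides $L$)
>
> 1. For each fresh data point $x_1$, simulate $Y(t)=tx_1+W(t)$ on the grid. Set $\widehat B(0)=0$ and
> $$\widehat\mu^{\,l}=\widehat f\big(\tau_lY(t_l)/t_l,\tau_l\big),\qquad\widehat B(t_l)=Y(t_l)-\frac TL\sum_{l'\le l}\widehat\mu^{\,l'}.$$
> 2. Let $\widehat Z\in\mathbb R^{d\times q}$ have columns $\sqrt{q/T}\,\big(\widehat B(kT/q)-\widehat B((k-1)T/q)\big)$ for $k\in[q]$.
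> 3. Train a network $G$ with masks $S_i^{N_2}$ on the loss $\frac12|G(\widehat Z)-x_1|^2$, obtaining $\widehat G$.
> 4. To sample, draw a standard Gaussian $Z\in\mathbb R^{d\times q}$ and return $\widehat G(Z)$. Call its law $\widehat P$.

**Remark 1.** Step 3 is flow matching with a data-dependent coupling and a source-conditioned field, the form considered by He et al. (2026). Here the source $z$ has $q$ columns, $x_0$ is their normalized sum, and the field is $(G(z)-x)/(1-\tau)$. Its trajectories are straight, so one Euler step reaches $G(z)$ exactly.

#### 3.1.2 Assumptions

**Assumption 1 (Total positivity).** For all bounded measurable $\psi_1,\dots,\psi_d\ge0$ with $\mathbb E\prod_j\psi_j(X_j)>0$, the probability measure proportional to $\prod_j\psi_j(x_j)P(dx)$ has an entrywise nonnegative covariance matrix.

By the FKG inequality (Karlin and Rinott, 1980), this holds whenever $P$ is MTP$_2$. That means $P$ has a density with respect to a product measure satisfying $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$. The assumption passes to marginals and product reweightings. It implies that every coordinate of the mean of the tilted law $\propto e^{\langle v,x\rangle}P(dx)$ is nondecreasing in $v$.

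For $\theta\in\mathbb R$, let $P_\theta\propto e^{\theta\sum_ix_i}P$, with expectation $\mathbb E_\theta$ and covariance $\Sigma^\theta$. Put

$$M(\theta)=\frac1d\sum_i\mathbb E_\theta X_i,\qquad\text{so that}\qquad M'(\theta)=\frac1d\sum_{i,j}\Sigma^\theta_{ij}.$$

Fix a function $\omega$ with $\omega(h)\to0$ as $h\downarrow0$.

**Assumption 2 (No jump).** For each $h\in(0,1]$ there is $\theta\in\mathbb R$ with $|M(\theta)-M(0)|+hM'(\theta)\le\omega(h)$.

This concerns only the scalar $\sum_iX_i$. Each of the following conditions is sufficient.

- *Bounded covariance.* If $\operatorname{Var}(\sum_iX_i)\le\chi d$, in particular if $\Sigma\preceq\chi I_d$, take $\theta=0$ and $\omega(h)=\chi h$.
- *One-sided continuity.* If $M(h)-M(0)\le\omega(h)/2$, choose $\theta\in(0,h)$ by the mean value theorem.

### 3.2 Main Theorems

**The Approximation Bound.** The first theorem shows that pairwise covariances control the dependence of the nonlinear velocity field on its inputs.

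**Theorem 3.1.** *Suppose that Assumption 1 holds.*

*(a) For all $i\in[d]$, $S\subset[d]$ and $t>0$,*
$$\big\|\mu_i(t)-\mathbb E[X_i\mid Y_S(t)]\big\|_1\le\pi\sqrt t\sum_{j\notin S}\Sigma_{ij}.$$

*(b) Suppose that Assumption 2 also holds. For all $T\ge1$ and $\delta\in(0,1)$ there are $N$ and $\zeta>0$, depending only on $(T,\delta,\omega)$, with the following property. If $\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\le\zeta$, then the masks $S_i=S_i^N$ satisfy, for all $t\le T$,*
$$\frac1d\sum_i\big\|\mu_i(t)-\mathbb E[X_i\mid Y_{S_i}(t)]\big\|_1\le\delta,\qquad\frac1d\sum_i\big\|\mu_i(T)-\mathbb E[\mu_i(T)\mid B_{S_i}]\big\|_1\le\delta.$$
*Here $B_{S_i}$ denotes the paths on $[0,T]$.*

**Remark 2.** In (b), the sum of the discarded covariances may diverge with $d$. The first inequality says that the denoiser is local. The second says that the whole map from driving noise to data is local.

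**The Generalization Bound.** Define the excess risk per coordinate by

$$\mathcal E=\frac1{dL}\sum_{l=1}^L(1-\tau_l)^2\,\mathbb E\big|\widehat v(x_{\tau_l},\tau_l)-v^*(x_{\tau_l},\tau_l)\big|^2=\frac1{dL}\sum_{l=1}^L\mathbb E|\widehat\mu^{\,l}-\mu(t_l)|^2.$$

The expectation covers the training procedure and an independent test point.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold, and let $T\ge1$ and $\delta\in(0,1)$. There are a constant $C$ and choices of the mask size, radius, width, step size and number of SGD steps, all depending only on $(T,\delta,\omega)$, such that Algorithm 1 achieves $\mathcal E\le\delta$ from $C\log d$ samples, for every $L$.*

**The Sampling Bound.** The following is our main result.

**Theorem 3.3.** *For every $\varepsilon\in(0,1)$ and every $\omega$ there are a constant $C=C(\varepsilon,\omega)$ and hyperparameters for Algorithms 1 and 2 such that, for every $d$ and every $P$ satisfying Assumptions 1 and 2,*
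$$\mathbb E\,\mathcal W_2^2(\widehat P,P)\le\varepsilon^2d.$$
*The algorithms use at most $C\log d$ samples and time $Cd^2\log d$. The networks have at most $Cd$ weights, and generating one sample takes time $Cd$.*

**Remark 3.** The first network is evaluated only on noised training data, where Theorem 3.2 applies. It is never evaluated on its own trajectories, so its errors add up without being amplified. They make $\widehat Z$ close to an exactly Gaussian matrix. The second network tolerates this discrepancy because its Lipschitz constant is fixed *before* the accuracy of the first network is chosen.

**Remark 4.** The scale $\sqrt d$ is the diameter of the cube, and it is the natural one when $n\ll d$: even the mean of a product measure has estimation error of order $\sqrt{d/n}$. The theorem cannot be explained by memorization, since any distribution within $\varepsilon\sqrt d$ of the uniform law on $\{0,1\}^d$ has $e^{\Omega(d)}$ support points when $\varepsilon$ is small.

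Only the covariance estimate uses a number of samples that grows with $d$. That growth is necessary.

**Theorem 3.4.** *There is $c>0$ such that the following holds for all large $d$ and all $n\le c\log d$. For every estimator $\widehat P$ based on $n$ samples, some $P$ satisfying Assumption 1 and $\Sigma\preceq\frac12I_d$ has $\mathbb E\,\mathcal W_2^2(\widehat P,P)\ge d/100$.*

Our last two results strengthen and remove Assumption 2, respectively. For the first, consider the usual Euler–Maruyama sampler

$$\widehat Y(t_1)=W(t_1),\qquad\widehat Y(t_{l+1})=\widehat Y(t_l)+\tfrac TL\widehat f\big(\tau_l\widehat Y(t_l)/t_l,\tau_l\big)+W(t_{l+1})-W(t_l),$$

and let $\widehat Q$ be the law of $\widehat Y(T)/T$.

**Theorem 3.5.** *Suppose that Assumption 1 holds and that, for all $k$, the $k$-th largest entry of each row of $\Sigma$ is at most $c_1e^{-c_2k^\alpha}$, where $c_1,c_2,\alpha>0$. For $T\ge1$ and $\varepsilon\in(0,\frac12)$, Algorithm 1 with suitable hyperparameters achieves*
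$$\mathbb E\,\mathrm{KL}\big(P*N(0,I_d/T)\,\big\|\,\widehat Q\big)\le\varepsilon$$
*with sample size and time $\exp\big(C\log^{1+1/\alpha}(dT/\varepsilon)\big)$, where $C=C(c_1,c_2,\alpha)$.*

**Theorem 3.6.** *For every $\varepsilon\in(0,1)$ there is an estimator, not claimed to be efficient, that achieves $\mathbb E\,\mathcal W_2^2(\widehat P,P)\le\varepsilon^2d$ from $\exp(C_\varepsilon\log^3d)$ samples for every $P$ satisfying Assumption 1.*

## 4 Examples

We report no numerical experiments. The following examples show the scope of Theorem 3.3. Spins are coded as $0$ and $1$.

**Any ferromagnet in a generic field.** Let $P$ be any distribution satisfying Assumption 1, such as (1) or a marginal of a ferromagnetic Ising model with arbitrary graph, temperature and fields. Since $M$ is nondecreasing with values in $[0,1]$, we have $\int M'\le1$. Hence $P_\theta$ satisfies Assumption 2 with $\omega(h)=\chi h$ for all $\theta$ outside a set of Lebesgue measure at most $1/\chi$.

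**All temperatures, including the critical one.** Fix the plus state of the ferromagnetic Ising model on a locally finite vertex-transitive graph, and let $P$ be its marginal on any $d$ vertices. By the FKG inequality, $M(h)-M(0)$ is at most the increase in plus-state magnetization when the field is added at every vertex. This increase does not depend on $d$, and it tends to zero by right-continuity of the plus state (Friedli and Velenik, 2017, Chapter 3). The learner is told nothing about the graph. At the critical point on $\mathbb Z^2$, the covariance of a large box has diverging operator norm.

**A velocity field with a large Lipschitz constant.** The low-temperature Curie–Weiss model in a fixed positive field has $\operatorname{Var}(\sum_iX_i)=O(d)$. At an observation that cancels the field, the posterior covariance has operator norm of order $d$. The Lipschitz constant of $v^*(\cdot,\tau)$ is therefore of order $d$ at each fixed $\tau\in(0,1)$.

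## 5 Discussion

For totally positive data, trained flow matching networks can generalize with $n\ll d$. The result has three limitations.

First, its constants are very large. For $\omega(h)=\chi h$ with $\chi\ge1$, the proof gives a fourfold exponential in a power of $\chi/\varepsilon$. We claim optimality only in $d$.

Second, Theorem 3.3 uses the retraining step. We do not know whether integrating the first network directly has the same guarantee, and Theorem 3.5 covers its stochastic sampler only under stronger conditions.

Third, Theorem 3.6 leaves open whether every totally positive distribution can be learned in polynomial time.

## Appendix A. Gradient Descent Analysis

Both losses are sums over outputs, and blocks share no weights. It therefore suffices to analyze one block.

**Lemma A.1.** *Let $p,R,\ell\ge1$ and $\delta\in(0,\frac12]$. There are a width $m$, a number of steps $n'$, a step size $\eta$ and a constant $\Lambda$, with $m,n',\eta^{-1},\Lambda\le(pR\ell/\delta)^{Cp}$, such that the following holds for every law of $(u,y)\in[-R,R]^p\times[0,1]$. The block $\widehat f$ trained on the loss $\frac12(f(u)-y)^2$ is always $\Lambda$-Lipschitz, and*
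$$\mathbb E(\widehat f(u)-y)^2\le\mathbb E(g(u)-y)^2+\delta$$
*for every $\ell$-Lipschitz $g:[-R,R]^p\to[0,1]$.*

*Proof.* Put $D=R\sqrt p$, $\bar u=(u,1)$ and $\delta'=\delta/10$. Then $|\bar u|\le2D$, and $|w_r^\top\bar u|\le3D$ at initialization.

*Representation.* Extend $g$ to an $(\ell+1)$-Lipschitz function with values in $[0,1]$ and support in $[-R-1,R+1]^p$. Convolve it with $N(0,s^2I_p)$, where $s=\delta'/((\ell+1)\sqrt p)$. The result $g_s$ is uniformly within $\delta'$ of $g$. By Fourier inversion,

$$g_s(u)=\int\rho(\xi)\cos(\xi^\top u+\vartheta_\xi)\,d\xi,\qquad0\le\rho(\xi)\le(2R+2)^pe^{-s^2|\xi|^2/2}.$$

Multiply $z\mapsto\cos(|\xi|z+\vartheta_\xi)$ by a smooth cutoff equal to one on $[-D,D]$ and supported in $[-2D,2D]$. The product $\psi_\xi$ satisfies $\psi_\xi(z)=\int_{-2D}^{2D}\psi_\xi''(c)\sigma(z-c)\,dc$ and $|\psi_\xi''|\le C(1+|\xi|^2)$.

Polar coordinates now give $g_s(u)=\mathbb E_w[\alpha(w)\sigma(w^\top\bar u)]$ on $[-R,R]^p$, where $w$ has the initialization law and

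$$|\alpha|\le A:=CD(2R+2)^p\int(1+|\xi|^2)e^{-s^2|\xi|^2/2}d\xi\le(pR\ell/\delta)^{Cp}.$$

*Trajectory.* Take $\eta=\delta'/(25D^2)$ and $n'=\lceil A^2/(\eta\delta')\rceil$. Let $(a^k,\mathbf w^k)$ be the iterates and $(u_k,y_k)$ the examples, for $0\le k<n'$. Put $\varphi_k=m^{-1/2}(\sigma(w_r^{k\top}\bar u_k))_r$ and $e_k=\langle a^k,\varphi_k\rangle-y_k$. For any vector $a^*$, put $e_k^*=\langle a^*,\varphi_k\rangle-y_k$.

While $|\mathbf w^k-\mathbf w^0|\le1$, we have $|\varphi_k|\le5D$. The update $a^{k+1}=a^k-\eta e_k\varphi_k$ then gives

$$|a^{k+1}-a^*|^2\le|a^k-a^*|^2-\eta(1-\delta')e_k^2+\eta(e_k^*)^2.\tag{3}$$

With $a^*=0$, this yields $|a^k|^2\le\eta n'$ and $\sum_ke_k^2\le2n'$. One step moves $\mathbf w$ by at most $2D\eta|e_k||a^k|/\sqrt m$, so the total movement is at most $4D(\eta n')^{3/2}/\sqrt m$.

Choose $m$ so that this is at most one and $5AD/\sqrt m\le\delta'$. By induction, (3) holds at every step. Every iterate is Lipschitz with constant $\Lambda=4D\sqrt{\eta n'}$.

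*Risk.* Now take $a_r^*=\alpha(w_r^0)/\sqrt m$, so that $|a^*|\le A$. Sampling the neurons changes $g_s(u_k)$ by at most $3AD/\sqrt m$ in $L^2$. Moving them changes the prediction by at most $2AD/\sqrt m$. Hence $\|e_k^*\|_2\le\|g(u)-y\|_2+2\delta'$. Summing (3) gives

$$\frac1{n'}\sum_k\mathbb Ee_k^2\le\frac{(\|g(u)-y\|_2+2\delta')^2+\delta'}{1-\delta'}\le\mathbb E(g(u)-y)^2+\delta.$$

Each example is fresh, so the left side is the risk of a uniformly chosen iterate. Clipping the output increases neither the risk nor the Lipschitz constant. ∎

## Appendix B. Locality Analysis

Assumption 1 is in force throughout this appendix.

### B.1 The innovation map

We allow the coordinates to be observed in different orders. Fix a horizon $T>0$. A *schedule* is a list of starting times $s_1,\dots,s_d\ge0$. Put

$$c_j(s)=\min\{(s-s_j)_+,T\},\qquad\bar s=T+\max_js_j,\qquad\widetilde Y_j(s)=Y_j(c_j(s)).$$

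Let $(\mathcal F_s)$ be the filtration of $\widetilde Y$. By Bayes' formula, the law of $X$ given $\mathcal F_s$ is

$$P_{s,y}(dx)\propto\exp\Big(\langle y,x\rangle-\tfrac12\sum_jc_j(s)x_j^2\Big)P(dx)\qquad\text{at }y=\widetilde Y(s).$$

Let $\bar x(s,y)$ and $\Sigma(s,y)$ be the mean and covariance of $P_{s,y}$. Then $\nabla_y\bar x=\Sigma(s,y)$ has entries in $[0,\frac14]$, and the second derivatives in $y$ are bounded. For $b\in C([0,T])^d$, the system

$$y_j(s)=b_j(c_j(s))+\int_0^s\bar x_j(u,y(u))\,dc_j(u),\qquad j\in[d],\tag{4}$$

therefore has a unique solution, which is continuously differentiable in $b$. Define

$$F(b)=\bar x(\bar s,y(\bar s))\in[0,1]^d,\qquad B_j(t)=Y_j(t)-\int_{s_j}^{s_j+t}\bar x_j(u,\widetilde Y(u))\,du.$$

For the *simultaneous schedule* $s_j\equiv0$, this $B$ is the process of Section 3.

**Lemma B.1.** *For every schedule, the following hold.*

*(i) $B_1,\dots,B_d$ are independent standard Brownian motions on $[0,T]$, and $F(B)=\mu(T)$.*

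*(ii) $F$ is nondecreasing in $b$. For constant $v\in\mathbb R^d$, the map $F(\cdot+v)$ is the one associated with the tilted law $\propto e^{\langle v,x\rangle}P$.*

*(iii) There are bounded functions $\Gamma_{ij}\ge0$ such that $|DF_i(b)\xi|\le\sum_j\Gamma_{ij}(b)\|\xi_j\|_\infty$ whenever $\xi(0)=0$, and*
$$\gamma_{ij}:=\mathbb E\,\Gamma_{ij}(B)=\mathbb E\operatorname{Cov}(X_i,X_j\mid\mathcal F_{s_j})\le\Sigma_{ij}.$$

*Proof.* (i) The processes $B_j(c_j(s))$ are continuous $\mathcal F_s$-martingales with covariations $\delta_{jk}c_j(s)$. These covariations are deterministic, so Lévy's characterization gives the first claim. The process $\widetilde Y$ solves (4) with $b=B$, which gives the second.

(ii) If the forcing in (4) is perturbed in the direction $k(s)$, the derivative of the solution satisfies

$$\dot y_j(s)=k_j(s)+\int_0^s\big(\Sigma(u,y(u))\dot y(u)\big)_j\,dc_j(u).$$

The derivative of $F$ is $\Sigma(\bar s,y(\bar s))\dot y(\bar s)$. All coefficients are nonnegative, so by Picard iteration this derivative is a bounded positive linear function of $k$. This proves monotonicity. Tilting $P$ by $v$ replaces $\bar x(s,y)$ with $\bar x(s,y+v)$, which proves the second claim.

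(iii) Let $\Gamma^r_{ij}$ be the derivative of $F_i$ in the direction $k(s)=\mathbf 1\{s\ge r\}e_j$, and put $\Gamma_{ij}=\Gamma_{ij}^{s_j}$. We have $|\xi_j(c_j(s))|\le\|\xi_j\|_\infty\mathbf 1\{s\ge s_j\}$. Positivity then gives the derivative bound, and also $\Gamma_{ij}^{s_j}\le\Gamma_{ij}^0$.

Add $v\mathbf 1\{s\ge r\}e_j$ to the forcing, with $b=B$ and $v\in\mathbb R$. Conditionally on $\mathcal F_r$, the system after time $r$ is the system (4) for the prior $P_{r,\widetilde Y(r)+ve_j}$, with the remaining observation times and fresh Brownian increments. By the argument for (i), its output is distributed as a posterior mean for this prior. Its conditional expectation is therefore $\bar x(r,\widetilde Y(r)+ve_j)$.

Differentiating at $v=0$ gives $\mathbb E\Gamma^r_{ij}(B)=\mathbb E\,\Sigma_{ij}(r,\widetilde Y(r))$. Take $r=s_j$ and $r=0$. ∎

The next lemma is the Maurey–Pisier rotation argument (Pisier, 1986).

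**Lemma B.2.** *Let $B=U+V$, where $U$ and $V$ are independent centered Gaussian paths starting at zero. Let $V'$ be an independent copy of $V$. For $\phi\in[0,\pi/2]$,*
$$\big\|F_i(B)-F_i(U+V\cos\phi+V'\sin\phi)\big\|_1\le\phi\sum_j\gamma_{ij}\,\mathbb E\|V_j\|_\infty.$$

*Proof.* Put $V^\phi=V\cos\phi+V'\sin\phi$. For each angle, $U+V^\phi$ has the law of $B$ and is independent of $\partial_\phi V^\phi$, which has the law of $V$. Integrate the derivative bound of Lemma B.1(iii) over the angle. ∎

Write $\mathbb E_S=\mathbb E[\,\cdot\mid B_S]$ and $\Delta_j=\mathrm{id}-\mathbb E_{[d]\setminus\{j\}}$. Let $\mathcal O_\phi f(b)=\mathbb Ef(b\cos\phi+B'\sin\phi)$ be the Ornstein–Uhlenbeck operator, where $B'$ is an independent copy of $B$.

Doob's inequality gives $\mathbb E\|B_j\|_\infty\le2\sqrt T$. Apply Lemma B.2 first with $V$ equal to the $j$-th path and $\phi=\pi/2$, and then with $V=B$. With $I_j=\pi\sqrt T\,\Sigma_{ij}$, we obtain

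$$\|\Delta_jF_i\|_1\le I_j,\qquad\|F_i-\mathcal O_\phi F_i\|_1\le\phi\sum_jI_j.\tag{5}$$

Since $\mathbb E_J-\mathbb E_{J\setminus\{j\}}=\mathbb E_J\Delta_j$, removing coordinates one at a time gives

$$\|\mathbb E_JF_i-\mathbb E_{J\cap S}F_i\|_1\le\pi\sqrt T\sum_{j\in J\setminus S}\Sigma_{ij}.\tag{6}$$

**Lemma B.3.** *Let $H\ge1$ and $\delta\in(0,1)$. If $\sum_jI_j\le H$, there is $J\subset[d]$ with $|J|\le\exp(C(H/\delta)^3)$ and $\|F_i-\mathbb E_JF_i\|_1\le\delta$.*

*Proof.* Put $\phi=\delta/(4H)$ and $\kappa=\sin^2\phi/(1+\cos^2\phi)\ge\phi^2/4$. Nelson's (1973) hypercontractive inequality states that $\|\mathcal O_\phi f\|_2\le\|f\|_{1+\cos^2\phi}$. The operators $\Delta_j$ and $\mathcal O_\phi$ commute, and $|\Delta_jF_i|\le1$. By (5),

$$\|\Delta_j\mathcal O_\phi F_i\|_2^2\le\|\Delta_jF_i\|_1^{2/(1+\cos^2\phi)}\le I_j^{1+\kappa}.$$

Let $\lambda=(\delta^2/(4H))^{1/\kappa}$ and $J=\{j:I_j>\lambda\}$. The Efron–Stein inequality, applied conditionally on $B_J$, gives

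$$\|\mathcal O_\phi F_i-\mathbb E_J\mathcal O_\phi F_i\|_2^2\le\sum_{j\notin J}I_j^{1+\kappa}\le H\lambda^\kappa=\delta^2/4.$$

Hence $\|F_i-\mathbb E_JF_i\|_1\le2\phi H+\delta/2=\delta$. Finally, $|J|\le H/\lambda\le\exp(C(H/\delta)^3)$. ∎

### B.2 The covariance graph

Let $\Sigma_{i,(N)}$ be the $N$-th largest entry in row $i$. Define

$$\beta_i(\theta,h)=|\mathbb E_\theta X_i-\mathbb EX_i|+h\sum_j\Sigma_{ij}^\theta.$$

The differences $\mathbb E_\theta X_i-\mathbb EX_i$ all have the same sign. Thus Assumption 2 says that, for each $h$, some $\theta$ satisfies $\frac1d\sum_i\beta_i(\theta,h)\le\omega(h)$.

**Lemma B.4.** *Let $N<d$ and $\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\le\zeta$. Then, for every $i$ and $\theta$,*
$$\max_{j\notin S_i^N}\Sigma_{ij}\le2\zeta+\sqrt{\Sigma_{i,(N)}},\qquad\Sigma_{i,(N)}\le\beta_i(\theta,1/N).$$

*Proof.* Fix $j$ and let $\psi_\pm=1\pm(x_j-\mathbb EX_j)\ge0$. The probability measures $P^\pm=\psi_\pm P$ satisfy Assumption 1, have means $\mathbb EX\pm\Sigma e_j$, and average to $P$. The law of total covariance gives

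$$\Sigma_{ik}\ge\Sigma_{ij}\Sigma_{jk}\qquad\text{for all }i,k.\tag{7}$$

Let $j\notin S_i^N$. There are two cases.

- If $j\notin\mathrm{top}_N(i)$, then $N$ entries of row $i$ are at least $\Sigma_{ij}-2\zeta$. So $\Sigma_{ij}\le2\zeta+\Sigma_{i,(N)}$.
- If $i\notin\mathrm{top}_N(j)$, then $N$ entries of row $j$ are at least $\Sigma_{ij}-2\zeta$. So (7) gives $\Sigma_{i,(N)}\ge(\Sigma_{ij}-2\zeta)_+^2$.

Since $\Sigma_{i,(N)}\le1$, the first claim follows.

For $\theta\ge0$, tilting $P^+$ by $e^{\theta\sum_kx_k}$ does not decrease the mean of $X_i$. This reads

$$\mathbb EX_i+\Sigma_{ij}\le\mathbb E_\theta X_i+\Sigma^\theta_{ij}/\mathbb E_\theta\psi_+.$$

As $\mathbb E_\theta\psi_+\ge1$, we get $\Sigma_{ij}\le|\mathbb E_\theta X_i-\mathbb EX_i|+\Sigma_{ij}^\theta$. For $\theta<0$, the same bound follows from $P^-$. Averaging over the $N$ largest entries of row $i$ proves the second claim. ∎

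## Appendix C. Proof of Theorem 3.1

Fix $i$ and $S$. We use two schedules.

The first has horizon $t$, with $s_j=0$ for $j\in S$ and $s_j=t$ otherwise. On $[0,t]$ the equations (4) for $j\in S$ form a closed system, so the paths $B_S$ and $Y_S$ determine each other. By Bayes' formula, $\mathbb E_SF_i=\mathbb E[X_i\mid Y_S(t)]$. Taking $J=[d]$ in (6) proves (a).

The second is the simultaneous schedule with horizon $T$. Both quantities in (b) are then averages of $\|F_i-\mathbb E_{S_i}F_i\|_1$, for suitable schedules with horizon at most $T$. We bound this norm for any such schedule. If $N\ge d$, it is zero.

Choose $h\in(0,1]$ with $\omega(h)\le\delta/12$. Take $\theta$ from Assumption 2 and write $\beta_i=\beta_i(\theta,h)$. Let $F^\theta=F(\cdot+\theta\mathbf 1)$. By Lemma B.1(ii), this is the map associated with $P_\theta$, and $F_i^\theta-F_i$ has constant sign. Therefore

$$\|F_i^\theta-F_i\|_1=|\mathbb E_\theta X_i-\mathbb EX_i|\le\beta_i.$$

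Suppose that $\beta_i\le1$. Then $\sum_j\Sigma^\theta_{ij}\le1/h$. Apply Lemma B.3 to $P_\theta$ with $H=\pi\sqrt T/h$ and accuracy $\delta/6$. It gives a set $J$ of size at most $K=\exp(C(H/\delta)^3)$ such that

$$\|F_i-\mathbb E_JF_i\|_1\le2\beta_i+\delta/6.$$

By independence of the paths,

$$F_i-\mathbb E_SF_i=(F_i-\mathbb E_JF_i)+(\mathbb E_JF_i-\mathbb E_{J\cap S}F_i)+\mathbb E_S(\mathbb E_JF_i-F_i).$$

Using (6) for the middle term, we obtain

$$\|F_i-\mathbb E_SF_i\|_1\le4\beta_i+\frac\delta3+K\pi\sqrt T\max_{j\notin S}\Sigma_{ij}.$$

This is trivially true when $\beta_i>1$.

Take $S=S_i^N$ and average over $i$. By Lemma B.4, Jensen's inequality and Assumption 2 at the value $1/N$, the average is at most

$$\frac{2\delta}3+K\pi\sqrt T\Big(2\zeta+\sqrt{\omega(1/N)}\Big).$$

The constant $K$ depends only on $(T,\delta,\omega)$. Choose $N$ and $\zeta$ to make the last term at most $\delta/3$. ∎

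## Appendix D. Proof of Theorem 3.2

Let $\delta'=\delta/4$, and condition on masks of size at most $N$. Put $R=1+\sqrt{2\log(2N/\delta')}$. The input of any given block is then clipped with probability at most $\delta'$.

Let $g_i(x,\tau)$ be the mean of $X_i$ under the weight

$$\exp\Big(\frac{\tau\langle x,X_{S_i}\rangle-\frac12\tau^2|X_{S_i}|^2}{(1-\tau)^2}\Big).$$

This is the regression function of $x_{1,i}$ on $((x_\tau)_{S_i},\tau)$. Its partial derivatives are covariances of bounded variables. Hence it is Lipschitz for $x\in[-R,R]^{S_i}$ and $\tau\in[0,\tau_L]$, with a constant polynomial in $(N,R,T)$. Extend it to other $\tau$ by projecting onto $[0,\tau_L]$.

Lemma A.1, with $p=N+1$ and accuracy $\delta'$, bounds the risk of block $i$ by

$$\frac1L\sum_l\mathbb E\big(\mathbb E[X_i\mid Y_{S_i}(t_l)]-X_i\big)^2+2\delta'.$$

Subtract the risk of $\mu_i$ and use orthogonality of conditional expectation. Since $z^2\le|z|$ on $[-1,1]$, we get, conditionally on the masks,

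$$\mathcal E\le\frac1{dL}\sum_{i,l}\big\|\mu_i(t_l)-\mathbb E[X_i\mid Y_{S_i}(t_l)]\big\|_1+2\delta'.\tag{8}$$

Take $N$ and $\zeta$ from Theorem 3.1(b) at accuracy $\delta'$. By Hoeffding's inequality and a union bound, $C\zeta^{-2}\log(d/\delta')$ samples give $\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\le\zeta$ with probability at least $1-\delta'$. On this event, (8) is at most $3\delta'$. Off it, the conditional excess risk is at most one. Thus $\mathcal E\le4\delta'=\delta$. ∎

## Appendix E. Proof of Theorem 3.3

Let $\delta=\varepsilon^2/8$ and $T=\delta^{-2}$. Comparing $\mu_i(T)$ with the estimator $Y_i(T)/T$ gives $\|X_i-\mu_i(T)\|_2\le\delta$.

Take $N_2$ and $\zeta_2$ from Theorem 3.1(b) at accuracy $\delta$. Use enough samples that $\widehat\Sigma$ is $\zeta_2$-accurate with probability at least $1-\delta$. Write $S_i=S_i^{N_2}$.

Let $(X,W)$ be a fresh pair, and let $\widehat Z$ be its encoding by Algorithm 2. Define $Z$ by the same formula with the true innovation $B$ in place of $\widehat B$. Then $Z$ is exactly standard Gaussian, and $(Z,X)$ is independent of training. Consequently,

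$$\mathbb E\,\mathcal W_2^2(\widehat P,P)\le\sum_i\mathbb E\big(\widehat G_i(Z_{S_i})-X_i\big)^2.\tag{9}$$

**Step 1: a local Lipschitz generator exists.** Use the simultaneous schedule and condition on the masks. Write $B_j=U_j+V_j$, where $U_j$ interpolates $B_j$ linearly between the multiples of $T/q$. The path $U_j$ and row $j$ of $Z$ determine each other. The path $V_j$ is independent of them and consists of $q$ Brownian bridges, so $\mathbb E\|V_j\|_\infty\le C\sqrt{T\log(2q)/q}$.

For each $i$, define three contractions of $L^1$:

- $Q_1=\mathbb E_{S_i}$;
- $Q_2$ averages over $(V_j)_{j\in S_i}$;
- $Q_3$ applies the Ornstein–Uhlenbeck operator with angle $\phi$ to $(U_j)_{j\in S_i}$.

Since $\gamma_{ij}\le\frac14$ and $|S_i|\le N_2$, Lemma B.2 gives

$$\|F_i-Q_2F_i\|_1\le CN_2\sqrt{T\log(2q)/q},\qquad\|F_i-Q_3F_i\|_1\le\phi N_2\sqrt T.$$

Choose $q$ and $\phi$ to make both bounds at most $\delta$.

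The function $G_i^*=Q_3Q_2Q_1F_i$ depends only on $Z_{S_i}$ and takes values in $[0,1]$. By Gaussian integration by parts, its gradient has norm at most $\cot\phi\le1/\phi$. Moreover, $\|F_i-G_i^*\|_1\le\sum_{k=1}^3\|F_i-Q_kF_i\|_1$.

Use Theorem 3.1(b) for $Q_1$, and add $\delta$ for the event that $\widehat\Sigma$ is inaccurate. With the expectation now also taken over the masks,

$$\frac1d\sum_i\mathbb E|G_i^*(Z_{S_i})-X_i|\le5\delta.\tag{10}$$

**Step 2: the second network competes with it.** Choose $R\ge1$ so that a standard Gaussian vector of dimension $qN_2$ is clipped with probability at most $\delta$. Apply Lemma A.1 with $p=qN_2$, $\ell=1/\phi$ and accuracy $\delta$. The resulting constant $\Lambda$ depends only on $(\varepsilon,\omega)$. In particular, it does not depend on the first network.

Given the masks and the first network, the training pairs are independent copies of $(\widehat Z,X)$. Put $r_i=\mathbb E|\widehat Z_{S_i}-Z_{S_i}|$. Then

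$$\begin{aligned}\mathbb E\big(\widehat G_i(Z_{S_i})-X_i\big)^2&\le\mathbb E\big(\widehat G_i(\widehat Z_{S_i})-X_i\big)^2+2\Lambda r_i\\&\le\mathbb E\big|G_i^*(\operatorname{clip}_R\widehat Z_{S_i})-X_i\big|+\delta+2\Lambda r_i\\&\le\mathbb E\big|G_i^*(Z_{S_i})-X_i\big|+2\delta+(2\Lambda+1/\phi)r_i.\end{aligned}\tag{11}$$

**Step 3: the encoding is accurate.** By construction,

$$\sum_{k=1}^q|\widehat Z_{jk}-Z_{jk}|\le\sqrt{q/T}\sum_{l=1}^L\int_{t_{l-1}}^{t_l}|\widehat\mu_j^{\,l}-\mu_j(t)|\,dt.$$

The process $\mu_j$ is a martingale with values in $[0,1]$. Its increments are orthogonal, so

$$\frac1T\sum_l\int_{t_{l-1}}^{t_l}\mathbb E(\mu_j(t_l)-\mu_j(t))^2dt\le\frac1L\sum_l\mathbb E(\mu_j(t_l)-\mu_j(t_{l-1}))^2\le\frac1{4L}.\tag{12}$$

Each $j$ lies in at most $N_2$ masks. The Cauchy–Schwarz inequality therefore gives

$$\frac1d\sum_ir_i\le N_2\sqrt{qT}\,\big(\sqrt{\mathcal E}+L^{-1/2}\big).$$

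We now choose $L$, and the accuracy in Theorem 3.2, so that the right side is at most $\delta/(2\Lambda+1/\phi)$. Combining (9), (10) and (11) yields

$$\mathbb E\,\mathcal W_2^2(\widehat P,P)\le8\delta d=\varepsilon^2d.$$

**Resources.** The covariance batch has size $C\log d$, and every other hyperparameter depends only on $(\varepsilon,\omega)$. Computing $\widehat\Sigma$ and the masks takes time $Cd^2\log d$. Each SGD step, encoding and generated sample takes time $Cd$. ∎

## Appendix F. Proofs of Theorems 3.4–3.6

### F.1 Proof of Theorem 3.4

Let $k=\lfloor d/2\rfloor$. For a permutation $\varrho$ of $[k]$, define $P^\varrho$ by taking $X_1,\dots,X_k$ to be independent fair bits and setting $X_{k+\varrho(i)}=X_i$. Any remaining coordinate is zero. Product reweightings keep the pairs independent and the two entries of each pair equal. Hence Assumption 1 holds, and $\Sigma\preceq\frac12I_d$.

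If $\varrho(i)\ne\varrho'(i)$, then coordinates $i$ and $k+\varrho(i)$ always agree under $P^\varrho$ and disagree with probability $\frac12$ under $P^{\varrho'}$. These pairs are disjoint, so

$$\mathcal W_2^2(P^\varrho,P^{\varrho'})\ge\tfrac12\#\{i:\varrho(i)\ne\varrho'(i)\}.$$

At most $2^kk^{k/2}$ permutations differ from a given one in fewer than $k/2$ places. For large $k$, a greedy choice therefore gives $\exp(\frac13k\log k)$ distributions at mutual distance at least $\sqrt k/2$.

The sample has entropy at most $nd\log2$. If $n\le c\log d$ with $c$ small, Fano's inequality shows that the nearest member of this family to $\widehat P$ is wrong with average probability at least $\frac12$. On that event the error is at least $\sqrt k/4$. The worst-case risk is thus at least $k/32\ge d/100$. ∎

### F.2 Proof of Theorem 3.5

The decay condition gives $\sum_j\sqrt{\Sigma_{ij}}\le C$. If $\widehat\Sigma$ is $\zeta$-accurate, Lemma B.4 yields

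$$\sum_{j\notin S_i^N}\Sigma_{ij}\le C\big(2\zeta+\sqrt{c_1}\,e^{-c_2N^\alpha/2}\big)^{1/2}.$$

Let $\delta'=\varepsilon/(8dT)$. Take $N=\lceil C\log^{1/\alpha}(dT/\varepsilon)\rceil$ and $\zeta=(\varepsilon/(dT))^C$, so that the bound in Theorem 3.1(a) is at most $\delta'$. Inequality (8) and the argument following it give $\mathcal E\le4\delta'$. By Lemma A.1, the cost is at most $\exp(CN\log(dT/\varepsilon))$.

The process $Y$ has drift $\mu(t)$ in its own filtration. On $[t_l,t_{l+1}]$, the drift of the sampler evaluated along $Y$ is $\widehat\mu^{\,l}$, with $\widehat\mu^{\,0}=0$. Both drifts are bounded. Girsanov's theorem, data processing and the orthogonality used in (12) give

$$\mathbb E\,\mathrm{KL}\le\frac12\sum_{l=0}^{L-1}\int_{t_l}^{t_{l+1}}\mathbb E|\mu(t)-\widehat\mu^{\,l}|^2dt\le\frac{dT}2\Big(\frac1{4L}+\frac1L+\mathcal E\Big).$$

Taking $L=\lceil2dT/\varepsilon\rceil$ completes the proof. ∎

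### F.3 Proof of Theorem 3.6

**A schedule with small total influence.** Let $\delta=\varepsilon^2/17$ and $T=\delta^{-2}$. Observe the coordinates one at a time in a uniformly random order $\varrho$, so that $s_{\varrho(k)}=(k-1)T$.

Let $\nu_k$ be the expected conditional variance of $\sum_iX_i$ after $k-1$ coordinates have been observed, averaged over $\varrho$. For $k\ge2$, the estimator $\frac d{k-1}\sum_{l<k}Y_{\varrho(l)}(T)/T$ shows that $\nu_k\le d^2(\frac14+\frac1T)/(k-1)$. Hence $\nu_k\le3d^2/k$ for all $k\ge1$.

Conditional covariances are nonnegative, and $\varrho(k)$ is uniform among the $d-k+1$ remaining indices. Lemma B.1(iii) therefore gives

$$\mathbb E_\varrho\sum_{i,j}\gamma_{ij}\le\sum_{k=1}^d\frac{\nu_k}{d-k+1}\le Cd\log d.$$

Fix an order that attains this bound.

**A finite family of generators.** Define $Z$, $Q_2$ and $Q_3$ as in Appendix E, now for this schedule and acting on all $d$ paths. By Lemma B.2,

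$$\frac1d\sum_i\|F_i-Q_3Q_2F_i\|_1\le C\log d\,\Big(\sqrt{T\log(2q)/q}+\phi\sqrt T\Big)\le2\delta$$

for $q=\lceil C_\delta\log^3d\rceil$ and $\phi=1/(C_\delta\log d)$.

The operator $Q_3$ multiplies the Hermite component of degree $r$ in $Z$ by $\cos^r\phi$. Truncating $Q_3Q_2F_i$ at degree $r=O_\delta(\log^2d)$ thus costs at most $\delta$ in $L^2$. The truncation lies in the unit ball of a fixed space of dimension at most $(qd+1)^r$.

Take a $\delta$-net of this ball, choose one element for each output, and clip to $[0,1]$. The laws of the resulting maps of $Z$ form a family $\mathcal N$ that does not depend on $P$, with

$$\log|\mathcal N|\le d(qd+1)^r\log(3/\delta)\le\exp(C_\varepsilon\log^3d).$$

Let $\bar d$ be the Wasserstein-1 distance for the cost $\frac1d\sum_i|x_i-y_i|$. Since $\|X_i-F_i\|_1\le\delta$, some $Q^*\in\mathcal N$ satisfies $\bar d(P,Q^*)\le5\delta$.

**Selection.** For each pair in $\mathcal N$, fix an optimal Kantorovich potential with values in $[0,1]$. Let $\|\cdot\|_*$ denote the largest absolute integral of these potentials against a signed measure. Let $P_n$ be the empirical measure, and choose $\widehat P\in\mathcal N$ to minimize $\|\widehat P-P_n\|_*$. Then

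$$\bar d(\widehat P,Q^*)=\|\widehat P-Q^*\|_*\le2\|Q^*-P_n\|_*\le10\delta+2\|P-P_n\|_*.$$

By Hoeffding's inequality, $\mathbb E\|P-P_n\|_*\le\delta$ once $n\ge C\delta^{-2}\log|\mathcal N|$. Thus $\mathbb E\,\bar d(\widehat P,P)\le17\delta=\varepsilon^2$. On the cube, $\mathcal W_2^2\le d\cdot\bar d$, which proves the theorem. ∎
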